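# Stabilizing random network bargaining games by blocking players

Claude

*Autonomous unpublished manuscript*

**Abstract** A network bargaining game, or a cooperative matching game, has a stable outcome exactly when its graph has an integral maximum-weight fractional matching. A smallest set of players whose removal restores stability can be computed in polynomial time. We determine how large this set typically is. On the random graph $G(n,p)$ with $np\to\infty$ and independent uniform deal values, its size is $\mu=\frac14\min\{np,\ln n\}$ up to asymptotically normal fluctuations of order $\sqrt\mu$. For even $n$, the probability that no player has to be blocked is $e^{-(1+o(1))\mu}$. It is $\Theta(n^{-1/4})$ when $np\ge5\ln n$, and in particular on the complete graph. These results extend to independent, non-identically distributed deals whose densities are constant up to bounded factors, under a regularity or minimum degree condition. The proofs combine linear programming duality with switching arguments.

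**Mathematics Subject Classification** 05C70 · 05C80 · 60C05 · 90C27 · 91A12 · 91B26

## 1 Introduction

Whether a game on a network has a good outcome often depends on whether a linear program has an integral optimum. Two basic examples are the *cooperative matching games* of Shapley and Shubik [17] and the *network bargaining games* of Kleinberg and Tardos [9]. Both are played on a graph $G=(V,E)$ with values $w_e\ge0$. The vertices are players, the edges are possible deals, and each player can close at most one deal.

An outcome is a matching together with a split of the value of each closed deal between its two players. It is *stable* if the endpoints of every edge $e$ together receive at least $w_e$. Such an outcome exists if and only if some maximum-weight fractional matching is integral, and the graph is then called *stable*.

Ahmadian, Hosseinzadeh and Sanità [1] studied how to repair unstable instances by *blocking players*. A *vertex-stabilizer* is a set of vertices whose removal leaves a stable graph. For unit values, they and, independently, Ito et al. [8] showed that a smallest one can be found in polynomial time. Koh and Sanità [10] extended this to arbitrary values.

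These results do not say how drastic the intervention is. Disjoint triangles require blocking a third of the players, while bipartite graphs require no blocking at all. This leads to the following problem.

**Random vertex-stabilizer problem:** *Given a random network with random deal values, determine the size $\gamma$ of a minimum vertex-stabilizer, and the probability that $\gamma=0$.*

**Our results and techniques** We describe the results for $G(n,p)$ with independent values uniform in $[0,1]$. The general model is in Sect. 2. Assume $np\to\infty$, and let
$$\mu=\tfrac14\min\{np,\ \ln n\}.$$
We prove that $(\gamma-\mu)/\sqrt\mu$ converges to a standard normal variable (Theorem 1). The number of blocked players therefore grows linearly with the average degree up to the connectivity threshold, and then saturates at $\frac14\ln n$.

For even $n$, we prove that the game is stable with probability $\exp(-\mu+O(\ln^2\mu))$. If moreover $np\ge5\ln n$, this probability is $\Theta(n^{-1/4})$ (Theorem 2). In that range of degrees both theorems also hold for unit values perturbed by arbitrarily small uniform noise (Corollary 1).

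The size $\gamma$ is the number of odd cycles in the optimal fractional matching. These cycles can have polynomial length, so a local limit does not determine their number. Another difficulty is that the linear program is highly degenerate, and its optimal duals form a large polytope.

In Sect. 3 we perturb the constraint of one random player. The support of the optimum then becomes a matching plus a *frame*, which consists of odd cycles and one path. The duals on the frame are unique. Their density is a product over the edges of the frame, times a factor that depends only on its vertices and their duals. We never compute this factor, because it cancels when the frame is rewired. Rewiring shows that the frame has size about $e^{2\mu}$, and that its cycles behave like those of a random permutation with no even cycles.

**Related works** Stabilization by blocking deals was studied by Bock et al. [3] and in [10]. The expected cost of matchings with random weights has a large literature, including work of Aldous [2] and Wästlund [19]. Lucibello et al. [11] analyze the fractional problem by the replica method. A heuristic cutoff of cycle lengths at $\sqrt n$ appears in [12]. Hassidim and Romm [7] study payoffs in random bipartite games, which are always stable. To our knowledge, neither the asymptotic size of a minimum vertex-stabilizer nor the order of the probability of stability was known, even on the complete graph.

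In the stable roommates problem, which has no payments, Tan [18] showed that it is optimal to remove one agent from each odd cycle of a stable partition. Mertens [14] conjectured that a random instance is solvable with probability of order $n^{-1/4}$, and Chin and Michelen [4] proved the upper bound $n^{-1/17}$. We obtain Mertens' exponent for the game with payments. Our results neither use nor imply results on the ordinal problem.

Several of our tools are adaptations of known ones. Conditioning on an optimal basis of a random linear program is used by Dyer, Frieze and McDiarmid [5], and duals are bounded through expansion in [6]. Lemma 2 is an exchange argument of the kind common in discrete convex analysis [15]. We use the switching method in the spirit of [13], and the marks of Sect. 3.4 are a form of Nummelin splitting [16].

## 2 Random instances

### 2.1 The model

Let $V=\{1,\dots,n\}$. The pairs $e\subseteq V$ behave independently. Each is described by a function $\psi_e$ on $(0,1)$ with
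$$\Pr[e\in E,\ w_e\in B]=\int_B\psi_e .$$
Let $D_i$ be the expected number of deals of player $i$ that are worth more than $\frac12$. We assume the following throughout.

- **(A1)** There are a constant $A\ge1$ and a parameter $\lambda=\lambda(n)\to\infty$ such that $\lambda/(An)\le\psi_e\le A\lambda/n$ on $(0,1)$, for all $e$.
- **(A2)** Either all $D_i$ are equal, or all $D_i$ are at least $2\ln n$.

We set
$$D=\min_iD_i,\qquad \mu=\min\{D/2,\ (\ln n)/4\}.$$
Uniform values on $G(n,p)$ correspond to $\lambda=np$ and $D=(n-1)p/2$. In this case $\mu$ differs from its value in Sect. 1 by at most $\frac14$.

We always take $n$ large. The letters $C$ and $\alpha$ denote large and small positive constants that depend only on $A$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Note that $D\asymp\lambda$.

The support of a basic fractional matching is a disjoint union of edges and odd cycles. We rely on the following result.

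**Proposition 1** [10] *The minimum size $\gamma$ of a vertex-stabilizer equals the minimum number of odd cycles in the support of a basic maximum-weight fractional matching.*

### 2.2 Linear programming description

Let $\Lambda=\lambda/2$. Define costs $c_e=\lambda(1-w_e)$ for $e\in E$, and $c_e=\infty$ otherwise. On $(0,\lambda)$, the cost $c_e$ has a density $g_e$ between $1/(An)$ and $A/n$. Consider the dual pair
$$\min\Big\{\sum_{e\in E}c_ex_e+\Lambda\sum_iz_i:\ x(\delta(i))+z_i=1\ \ \forall i,\quad x,z\ge0\Big\},\tag{P}$$
$$\max\Big\{\sum_iy_i:\ y_i+y_j\le c_{ij}\ \ \forall i\ne j,\quad y_i\le\Lambda\ \ \forall i\Big\}.\tag{D}$$
The objective of (P) equals $\lambda(n/2-w^Tx)$, so (P) is the maximum-weight fractional matching problem. Its optimum is almost surely unique, since two distinct extreme points differ in $x$. The same holds for any other fixed positive right-hand side.

We regard $z_i$ as a *loop* at $i$, which is *tight* if $y_i=\Lambda$. From now on, an *odd cycle* is either a loop or a *proper* odd cycle, of length at least three. By Proposition 1, $\gamma$ is the number of proper cycles in the optimum of (P).

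Following the matched edges and the cycles of the optimum gives a permutation $\sigma$ of $V$. By complementary slackness, $y_i+y_{\sigma(i)}$ is positive and is the same for all optimal duals $y$.

### 2.3 Properties of the optimal duals

Fix a sufficiently small constant $\alpha_0>0$. Call a vector $y$ *tame* if
$$\#\{i:|y_i|>t\}\le6ne^{-\alpha_0\sqrt t}\qquad\text{for all }t\ge0 .$$
A tame vector has $\sum_i|y_i|\lesssim n$ and $\max_i|y_i|\le L:=(\ln(6n)/\alpha_0)^2$.

**Lemma 1** *Fix $V'\subseteq V$ with $|V'|\ge n/2$. With probability $1-O(n^{-10})$, all optimal duals of the instance induced by $V'$ are tame.*

*Proof* Let $\bar c_e=\min\{c_e,\lambda\}$. Feasible duals satisfy $y_i+y_j\le\bar c_{ij}$, and $\Pr[\bar c_e>t]\le e^{-t/(An)}$ for $t>0$. Put $\delta_k=C\ln(en/k)$. With probability $1-O(n^{-10})$, the following hold in $V'$.

(i) Every set of $\lceil n/16\rceil$ vertices contains a pair with $\bar c_e\le C$.

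(ii) For all $k<n/16$ and all sets $I,J$ of sizes $k,2k$, some pair between $I$ and $V'\setminus(I\cup J)$ has $\bar c_e\le\delta_k$.

Indeed, (i) follows from a union bound over at most $2^n$ sets, each containing $\Omega(n^2)$ pairs. In (ii) there are at most $(en/k)^{3k}$ choices of $I,J$, and each fails with probability at most $e^{-k\delta_k/(4A)}$.

Let $y$ be optimal, and let $y_{(k)}$ be its $k$-th largest entry. By (i), $y_{(k)}\le C$ for $k\ge n/16$. For smaller $k$, apply (ii) to the $k$ largest and the $2k$ smallest entries. It shows that the $2k$ smallest entries are at most $\delta_k-y_{(k)}$. Applying $\sigma$ to them gives $y_{(2k)}\ge y_{(k)}-\delta_k$. Repeated doubling yields $y_{(k)}\lesssim\ln^2(en/k)$, so at most $3ne^{-\alpha_0\sqrt t}$ entries exceed $t$. Finally, $\sigma$ maps the entries below $-t$ to entries above $t$. □

We denote by $\mathcal T$ the event of Lemma 1 for $V'=V$. The lemma controls each optimal dual separately. To control one coordinate over all optimal duals, we use an exchange argument.

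**Lemma 2** *Let $J\subseteq V$, and let $y'$ be an optimal dual for $V\setminus J$. For $j\in J$ put*
$$\zeta_j=\min\Big\{0,\ \min_{k\notin J}(c_{jk}-y'_k)\Big\}.$$
*Then every optimal dual $y$ for $V$ satisfies $y_j\ge\zeta_j$ for at least half of the vertices $j\in J$.*

*Proof* The vector $\hat y=(y',\zeta)$ is feasible. Let $s_i\in\{-1,0,1\}$ be the sign of $y_i-\hat y_i$. If an edge $ij$ is tight for $y$, then $y_i+y_j\ge\hat y_i+\hat y_j$, and so $s_i+s_j\ge0$. If the loop at $i$ is tight for $y$, then $s_i\ge0$. Hence $y-\varepsilon s$ is feasible for small $\varepsilon>0$, and by symmetry so is $\hat y+\varepsilon s$.

Optimality of $y$ gives $\sum_Vs_i\ge0$, and optimality of $y'$ gives $\sum_{V\setminus J}s_i\le0$. Therefore $\sum_Js_j\ge0$. □

Let $R_i$ be the maximum of $|y_i|$ over all optimal duals, and let
$$q=\max_i\ \Pr[\text{some optimal dual has }y_i\ge\Lambda-1].$$

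**Lemma 3** (a) *For all $t\ge0$, $\ \mathbb E\,\#\{i:R_i>t\}\lesssim ne^{-\alpha\sqrt t}+n^{-9}$.*

(b) *$q\le\exp(-D+C\ln^2\lambda)+O(n^{-10})$.*

*Proof* In Lemma 2, choose $y'$ as a function of the costs inside $V\setminus J$. Given these costs, the $\zeta_j$ are independent. If $y'$ is tame, then
$$\Pr[\zeta_j<-t]\le\frac An\sum_k(y'_k-t)_+\lesssim e^{-\alpha\sqrt t}.\tag{1}$$

(a) Call $i$ *low* if some optimal dual has $y_i<-t$. By Lemmas 1 and 2 with $J=\{i\}$, this has probability $O(e^{-\alpha\sqrt t}+n^{-10})$. Fix one optimal dual $y^0$. Every optimal $y$ satisfies $y_i=y^0_i+y^0_{\sigma(i)}-y_{\sigma(i)}$. So if $R_i>3t$, then $i$ or $\sigma(i)$ is low or has $y^0$-value above $t$. Since $y^0$ is tame on $\mathcal T$, the claim follows.

(b) If $\Lambda-1>L$, the claim follows from Lemma 1. So assume $\lambda=O(\ln^2n)$. Choose $t=C\ln^2\lambda$ so that the probability in (1) is at most $(2\lambda)^{-2}$.

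Fix $i$, expose the costs at $i$, and let $J=\{j:c_{ij}<\Lambda-1-t\}$. Except with probability $O(n^{-10})$, we have $|J|\le n/3$ and the optimal duals for $V\setminus(J\cup\{i\})$ are tame.

If an optimal dual has $y_i\ge\Lambda-1$, then $y_j<-t$ for all $j\in J$. By Lemma 2 applied to $J\cup\{i\}$, at least $(|J|-1)/2$ vertices of $J$ then have $\zeta_j<-t$. The conditional probability of this is at most
$$2^{|J|}(2\lambda)^{-(|J|-1)}=2\lambda\cdot\lambda^{-|J|}.$$
To conclude, note that $\mathbb E\lambda^{-|J|}\le\exp(-(1-1/\lambda)\mathbb E|J|)$ and $D-A(t+1)\le\mathbb E|J|\le A\lambda$. □

We now define a length scale and an error factor:
$$m=\min\{\sqrt n,\ \lambda e^D\},\qquad\xi=1+\lambda mq .$$
By (A2) and Lemma 3(b), there are two cases.

- *Dense case, $D\ge2\ln n$.* Here $m=\sqrt n$, $\xi\le2$ and $nq\lesssim n^{-1/2}$.
- *Sparse case, $D<2\ln n$.* Here all $D_i$ equal $D$, and $\lambda\asymp\mu\lesssim\ln n$.

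In both cases,
$$\tfrac12\ln m=\mu+O(\ln\mu),\qquad\ln\xi=O(\ln^2\mu).\tag{2}$$

## 3 Frames

### 3.1 Reformulation by perturbing one constraint

**Definition 1** A *frame* with *root* $\rho$ consists of vertex-disjoint odd cycles and a path from $\rho$ to one of them. The path is the *stem*. It meets the cycles only in its last vertex, the *base*, and its length $T$ may be zero. The cycle through the base is the *head*, and the other cycles are *plain*.

An *extended frame* with *tip* $v_1$ is a frame together with a *branch*. A branch is a path $v_1,\dots,v_{2k}$ of new vertices, plus one *closing edge* from $v_{2k}$ to the frame or to some $v_{2j}$ with $j\le k$. For $j=k$ the closing edge is a loop.

Consider a frame together with a disjoint odd cycle that carries a nontrivial pendant path. This is always an extended frame. If the path has even length, the cycle counts as a plain cycle. Otherwise it is part of the branch.

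A *completion* of $y\in\mathbb R^S$, where $S\subseteq V$, is a feasible solution of (D) that agrees with $y$ on $S$ and whose tight edges contain a perfect matching of $V\setminus S$. A frame or extended frame $F$ is *realized* with *labels* $y\in\mathbb R^{V(F)}$ if all its edges and loops are tight and $y$ has a completion. Each component of $F$ has exactly one cycle, which is odd, so tightness determines the labels.

**Lemma 4** *Almost surely, the following hold for every $\rho\in V$.*

(a) *Exactly one frame with root $\rho$ is realized. All completions of its labels are optimal duals. Moreover, $\gamma$ is the number of its proper plain cycles, plus one if $T$ is even and the head is proper.*

(b) *Every realized extended frame with root $\rho$ extends this frame. Each vertex outside this frame is the tip of exactly one of them.*

*Proof* (a) Lower the right-hand side of (P) at $\rho$ to $1-\varepsilon$, for a fixed $\varepsilon\in(0,1)$. The optimum is unique and basic. So each component of its support is a tree or has exactly one cycle, which is odd.

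A leaf other than $\rho$ forces the value 1 on its edge, so its component is a single edge avoiding $\rho$. Every tree has such a leaf. Hence the support is a frame $F$ with root $\rho$, plus a perfect matching $M$ of the other vertices. By complementary slackness, $F$ is realized.

Conversely, any frame with root $\rho$, plus a perfect matching of the other vertices, is the support of a solution of the perturbed constraints. Assign $1-\varepsilon,\varepsilon,1-\varepsilon,\dots$ along the stem. The remaining demand at the base is $r=1-\varepsilon$ for even $T$, and $r=\varepsilon$ for odd $T$. Assign $r/2,1-r/2,\dots,r/2$ around the head, or $r$ if the head is a loop.

If the frame is realized, this solution is optimal by complementary slackness, which proves uniqueness. The same assignment with $\varepsilon=0$ is then optimal for (P), which proves the other claims.

(b) The path of a branch has a perfect matching, so a realized extended frame restricts to a realized frame.

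Given $v\notin V(F)$, also lower the right-hand side at $v$ by $\varepsilon'$, where $\varepsilon'\to0$ along a fixed sequence. The optima are unique and converge to the optimum in (a). For small $\varepsilon'$, the support therefore contains $F\cup M$.

Discard the components that are single edges; these contain neither $\rho$ nor $v$. The remaining components have no leaves other than $\rho$ and $v$. None is a tree, because the component of $\rho$ contains the head. A component disjoint from $F$ is perfectly matched by $M$, so it is not just an odd cycle. Hence the part outside $F$ is a path from $v$ that ends in $F$ or in a new odd cycle. This part is perfectly matched by $M$, so it is a branch. The resulting extended frame is realized.

For uniqueness, take any realized extended frame with tip $v$, and assign $1-\varepsilon',\varepsilon',\dots$ along its branch. If the branch closes on itself, continue as in (a). If it ends in $F$, it changes one demand in $F$ by $\varepsilon'$. This can be absorbed for small $\varepsilon'$, since the incidence matrix of $F$ is nonsingular and the solution in (a) is positive. The solution obtained is optimal by complementary slackness, so it is the unique optimum. □

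### 3.2 Distribution of the frame

Choose $\rho$ uniformly from $V$. Let $F$ be its realized frame, with vertex set $S$ and labels $y$. For $v\notin S$, let $(F^v,y^v)$ be the realized extended frame with tip $v$.

Orient each proper cycle by a fair coin, and direct the other edges towards the cycles. From now on frames are oriented. A *state* is a frame or extended frame together with labels. The measure $dy$ is Lebesgue measure on the labels of the vertices without a loop. Vertices with a loop have label $\Lambda$.

For a fixed vector $y$ indexed by a subset of $V$, let $W(y)$ be the probability that it has a completion. Let $W^*(y)$ be the probability that it has a tame completion. Let $\kappa_e(t)=g_e(t)/\Pr[c_e\ge t]$ for $0<t<\lambda$, and $\kappa_e(t)=0$ otherwise. Define
$$\omega(F,y)=W(y)\prod_{ij\in F,\ i\ne j}\kappa_{ij}(y_i+y_j),$$
and define $\omega^*$ in the same way from $W^*$. The key point is that $W(y)$ does not depend on the edges of $F$.

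**Lemma 5** *For every measurable $f\ge0$,*
$$\mathbb Ef(F,y)=\frac1n\sum_{\text{frames}}\int f\,\omega\,dy,\qquad
\mathbb E\sum_{v\notin S}f(F^v,y^v)=\frac1n\sum_{\text{extended frames}}\int f\,\omega\,dy .$$
*If the expectations are restricted to $\mathcal T$, they are at most the same expressions with $\omega^*$ in place of $\omega$.*

*Proof* Fix an unoriented frame or extended frame with $k$ proper cycles. The map from its labels to the costs of its edges is an affine bijection. Its determinant has absolute value $2^k$, since a proper odd cycle contributes 2 and a pendant edge contributes 1.

Given these costs, the probability of being realized is $W(y)$ divided by $\prod\Pr[c_{ij}\ge y_i+y_j]$, where the product is over the edges of the frame. So the density of being realized with labels $y$ is $2^k\omega$. It is shared equally among the $2^k$ orientations. Now sum over all frames, using Lemma 4. On $\mathcal T$ all completions are tame, which gives the last claim. □

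The *mass* of a set of states is the right-hand side in Lemma 5, with $f$ its indicator. For frames, mass is probability.

The function $W$ is nonincreasing in each label. The next lemma bounds the loss when labels are raised.

**Lemma 6** (a) *If $y'$ is obtained from $y$ by replacing at most three labels by values in $[0,1]$, then $W^*(y)\lesssim W(y')$.*

(b) *In the sparse case, if $y'$ is obtained by replacing one label by $\Lambda$, then $W^*(y)\lesssim e^DW(y')$.*

*Proof* Let $I$ be the set of changed vertices, and expose the costs inside $V\setminus I$. With probability at least $W^*(y)$, the unchanged labels have a tame completion $\bar y$ on $V\setminus I$. Choose one, and extend it to $I$ by $y'$. It is a completion of $y'$ unless the constraint of some pair meeting $I$ is violated.

These violations are independent. For $i\in I$, the pair $ij$ is violated with probability at most $A(1+|\bar y_j|)/n$ in case (a), and at most $\Pr[c_{ij}<\Lambda]+A|\bar y_j|/n$ in case (b). Each of these probabilities is $O(\ln^2n/n)$. Their sum is $O(1)$ in case (a), and at most $D+O(1)$ in case (b). □

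Call a state *bounded* if all its labels lie in $[-L,L]$. This holds on $\mathcal T$. We ignore the null set on which a vertex without a loop has label $0$ or $\Lambda$. Suppose that $i,j$ are vertices of a bounded state and do not both carry loops. Then
$$\frac1{An}\le\kappa_{ij}(y_i+y_j)\le\frac{2A}n\quad\text{if }y_i+y_j>0,\qquad\kappa_{ij}(y_i+y_j)=0\quad\text{otherwise.}\tag{3}$$
In a state of positive weight, all labels lie in $(-\Lambda,\Lambda]$, and no edge joins two negative labels.

We use Lemma 5 through *switchings*. Suppose that each state in some set admits a number of modifications, with the following properties:

- each modification leads to a state in a set $\mathcal S$;
- $\omega^*(\text{old})\le\beta\,\omega(\text{new})$;
- given the new state, there are at most $b$ possibilities for the old graph and the modification.

Double counting then gives
$$\mathbb E[\,\mathbf 1_{\mathcal T}\cdot\text{number of modifications}\,]\le\beta\,b\cdot\operatorname{mass}(\mathcal S).\tag{4}$$

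A modification may also overwrite a label that is known to lie in an interval of length $\ell$. The new value is either an arbitrary point of a fixed unit interval, or $\Lambda$ if a loop is created. Integrating over the old and the new value gives (4) with an extra factor $\ell$. If the old value is the label $\Lambda$ of a deleted loop, this factor is 1. All our modifications keep states bounded, and never join two vertices that carry loops.

### 3.3 Size of the frame

A vertex of a frame is *inner* if it is not the root, is not the base, and has no loop. Let $N_t$ be the number of inner vertices with $|y_i|>t$.

**Lemma 7** *For all $t\ge0$, $\ \mathbb E[N_t\mathbf 1_{\mathcal T}]\lesssim me^{-\alpha\sqrt t}$. Moreover, $\mathbb E|S|\lesssim\sqrt n+nq$.*

*Proof* We may assume $t\le L$. Then $ne^{-\alpha\sqrt t}\ge\frac16$ for $\alpha\le\alpha_0$. Let $\mathcal S$ be the set of extended states whose tip has a label of absolute value above $t$. By Lemmas 3(a) and 4, its mass is $O(ne^{-\alpha\sqrt t})$. We give two switchings into $\mathcal S$.

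*First switching.* Divide the vertices counted by $N_t$ into five classes: two parity classes along the stem, two parity classes along the head minus the base, and the vertices of plain cycles. Take two non-adjacent vertices $i,j$ of one class, with $y_i\le y_j$. There are at least $N_t^2/10-2N_t$ such pairs. We replace an edge $ai$ by $aj$, where $a$ is chosen as follows.

- Suppose $i,j$ lie together on the stem or on one cycle. Then they are joined by a path of inner vertices of even length. Let $a$ be the neighbor of $i$ off this path. The path becomes a branch with tip $i$, attached at $j$. If a cycle is shortened, it remains odd and proper.
- Suppose $i,j$ lie on different plain cycles. Let $a$ be the predecessor of $i$. The two cycles become a branch with tip $i$ that closes on itself.

Since $y_a+y_j\ge y_a+y_i>0$, (3) gives $\beta=O(1)$. In the new state, $i$ is the tip, $j$ is the first vertex of degree three reached from it, and $a$ is a neighbor of $j$. So $b=O(1)$. By (4), $\mathbb E[N_t^2\mathbf 1_{\mathcal T}]\lesssim ne^{-\alpha\sqrt t}$.

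This proves the first claim when $m=\sqrt n$. It also proves the second claim, since the expected number of loops in the frame is at most $nq$.

*Second switching.* Let $m=\lambda e^D$, so that we are in the sparse case. Take a vertex $i$ counted by $N_t$. If $i$ is not on the head, let $a$ be its predecessor. If it is, choose the neighbor $a$ so that the path from $i$ to the base avoiding the edge $ai$ has even length. Delete $ai$, put a loop at $a$, and set $y_a=\Lambda$.

The result is an extended frame with tip $i$. For $i$ on the head this follows from the choice of $a$. Otherwise it follows from the observation after Definition 1.

There is one edge fewer, so Lemma 6(b) and (3) give $\beta=O(e^D/n)$. The old label of $a$ lies in an interval of length $\lambda$. The vertex $a$ is the loop reached from the root or from the tip, so $b=O(1)$. Now (4) gives $\mathbb E[N_t\mathbf 1_{\mathcal T}]\lesssim\lambda e^De^{-\alpha\sqrt t}$. □

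We next show that the stem is rarely much shorter than $m$.

**Lemma 8** *For all $r,s\ge1$, $\ \Pr[T\le s]\lesssim\xi r^2s/m+e^{-\alpha\sqrt r}$.*

*Proof* Consider the extended states with $T\le s$ whose root and tip have labels in $[-r,r]$. Let $\nu$ be the expected number of $v\notin S$ for which $\mathcal T$ holds and $(F^v,y^v)$ is such a state.

By Lemmas 3(a) and 7, the following hold except with probability $O(e^{-\alpha\sqrt r}+\xi/m)$: the event $\mathcal T$ occurs, $R_\rho\le r$, $|S|\le n/4$, and at most $n/4$ vertices have $R_i>r$. Hence
$$\Pr[T\le s]\lesssim\nu/n+e^{-\alpha\sqrt r}+\xi/m .$$

To bound $\nu$, modify such a state as follows. If the root or the tip has a negative label, replace it by a value in $(0,1)$. By Lemma 6(a), this costs a factor $O(r^2)$. Then delete the closing edge and add the edge $v_1\rho$. We obtain a frame whose stem begins $v_{2k},\dots,v_1,\rho$.

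Suppose the closing edge was not a loop. Then the number of edges is unchanged. The old graph is determined by the old value of $T$ and the other end of the closing edge. So these states contribute $O(r^2s\,\mathbb E|S|)$ to $\nu$.

Suppose it was a loop. Then we also make the label of $v_{2k-1}$ positive, at a cost $O(\lambda)$, and lower the label of $v_{2k}$ to a value in $(\Lambda-1,\Lambda)$. There is one more edge, which costs a factor $O(n)$. The old graph is determined by the old value of $T$. The new root has label above $\Lambda-1$, and such frames have mass at most $q$. So these states contribute $O(r^2s\lambda nq)$.

Altogether, $\nu/n\lesssim r^2s(n^{-1/2}+\lambda q)\le\xi r^2s/m$. □

An edge of the frame, other than a loop, is *positive* if both its labels are positive. Every other non-loop edge joins labels of opposite signs. In particular, every proper odd cycle has a positive edge. Let $X$ be the number of positive edges on the stem.

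**Lemma 9** *For all $t\ge1$, $\ \Pr[X\le t]\lesssim\xi\,(t/m)^{3/4}$.*

*Proof* Write $P(t)=\Pr[X\le t]$, and let $1\le t\le m$. Choose $r=C\ln^2(2m/t)\ge1$ so that the terms $e^{-\alpha\sqrt r}$ in Lemmas 7 and 8 are at most $(t/m)^2$.

Let $B$ be the number of inner stem vertices with labels in $[-r,0)$. Replacing one such label by a value in $(0,1)$ increases $X$ by two. Afterwards, the changed vertex is the tail of a positive stem edge. Since $t+2\le3t$, Lemma 6(a) and (4) give
$$\mathbb E[B\,\mathbf 1_{X\le t}\mathbf 1_{\mathcal T}]\le C_0\,rt\,P(3t)$$
for a constant $C_0\ge1$.

Put $s=24C_0rt$. The stem has at least $(T-X-2)/2$ negative inner vertices. So if $X\le t$, $T>s$ and $N_r\le s/8$, then $B\ge s/4$. By Markov's inequality and Lemmas 7 and 8,
$$P(t)\le\Pr[\overline{\mathcal T}]+\Pr[T\le s]+\Pr[\mathcal T,\ N_r>s/8]+\tfrac16P(3t)\le C\xi(t/m)^{3/4}+\tfrac16P(3t).$$
The bound between the outer terms is trivial for $t>m$. Hence the finite quantity $K=\sup_{t\ge1}P(t)(m/t)^{3/4}$ satisfies $K\le C\xi+K/2$. □

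### 3.4 Rearranging the cycles

Let $Q_k$ be the number of proper plain cycles with exactly $k$ positive edges.

**Lemma 10** *For all $k\ge1$, $\ \mathbb E[Q_k\mathbf 1_{X\ge1}\mathbf 1_{\mathcal T}]\lesssim1/k$.*

*Proof* Fix $x\ge1$ and consider a state with $X=x$. Choose a positive stem edge $a\to a'$, and a positive edge $i\to i'$ of a cycle counted by $Q_k$. There are $xkQ_k$ choices. Replace these two edges by $a\to i'$ and $i\to a'$, which inserts the cycle into the stem. By (3), $\beta=O(1)$.

The new stem has $x+k$ positive edges. The edge $a\to i'$ is among the first $x$ of them, and $i\to a'$ is the $k$-th positive edge after it. So $b\le x$, and (4) gives $\mathbb E[Q_k\mathbf 1_{X=x}\mathbf 1_{\mathcal T}]\lesssim\Pr[X=x+k]/k$. Sum over $x$. □

So far, our switchings lose constant factors. We now extract an exact symmetry.

If the frame is bounded, *mark* each positive edge $ij$ of the stem and of the plain cycles independently, with probability
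$$\frac1{2An\,\kappa_{ij}(y_i+y_j)}\in\Big[\frac1{4A^2},\ \frac12\Big].$$
In the density of the marked frame, every marked edge contributes exactly $1/(2An)$, whatever its endpoints are.

A *cut edge* is a marked edge that shares no vertex with another marked edge. Let $Y$ and $Z$ be the numbers of proper plain cycles with and without a cut edge, respectively. By Lemma 4,
$$Y+Z\le\gamma\le Y+Z+1.\tag{5}$$

Suppose that the stem has a cut edge, and delete all cut edges. We call the resulting components *pieces*. They are an initial path containing the root, a final piece containing the head, the uncut plain cycles, and further directed paths, which we call *segments*. Let $H$ be the number of segments with an odd number of vertices. If the stem has no cut edge, let $H=0$.

**Lemma 11** *There is a constant $\theta\in(0,1)$ such that the following hold conditionally on any bounded state, where $\Phi=\sum_k\theta^kQ_k$.*

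(a) *$H$ stochastically dominates a binomial variable with parameters $\lfloor X/6\rfloor$ and $\alpha$.*

(b) *The expectation of $Z$ is at most $\Phi$. If $X\ge1$, then with probability at least $\alpha e^{-\Phi/(1-\theta)}$ the stem has a cut edge and $Z=0$.*

*Proof* (a) Group the positive stem edges, in order, into blocks of six. In each block, with probability at least $\alpha$, exactly the second and the fifth are marked. Both are then cut edges. The segment between them has positive ends and exactly two positive edges. Its other edges change sign, so their number is even. Hence the segment has an odd number of vertices.

(b) A group of at most three successive positive edges suffices to produce a cut edge with probability at least $\alpha$: mark one, and leave the previous and the next unmarked. This applies to the stem when $X\ge1$. A cycle with $k$ positive edges contains at least $k/5$ disjoint such groups, so it is uncut with probability at most $\theta^k$. The stem and the cycles are marked independently, and $1-\theta^k\ge\exp(-\theta^k/(1-\theta))$. □

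By Lemma 10,
$$\mathbb E[\Phi\,\mathbf 1_{X\ge1}\mathbf 1_{\mathcal T}]=O(1).\tag{6}$$

Define
$$f_h(u)=[z^h]\ \frac1{1-z}\Big(\frac{1+z}{1-z}\Big)^{u/2}.$$

**Lemma 12** *Condition on the stem having a cut edge, on the labels, and on the pieces with their marks. Then the probability generating function of $Y$ is $f_H(u)/f_H(1)$.*

*Proof* Every segment has at least two vertices and positive ends, and its first and last edges are unmarked. Arrange some of the segments in a list between the initial and the final piece. Arrange the others in cyclic sequences, each with an odd total number of vertices. Join consecutive pieces by marked edges.

This gives a marked frame with the same labels and pieces, and each such frame arises exactly once. All these frames have the same density. Indeed, $W(y)$ is unchanged, the number of cut edges is unchanged, and each cut edge contributes $1/(2An)$. So the arrangement is uniformly distributed.

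Now remove the segments of even order. What remains is an arrangement of $H$ objects into one list and $Y$ cycles of odd length. The even segments can be put back one at a time, each after the initial piece or after a segment already present. The number of ways to do so does not depend on the arrangement. Hence the reduced arrangement is also uniform.

Its exponential generating function, with $u$ marking cycles, is
$$\frac1{1-z}\exp\Big(u\sum_{k\text{ odd}}\frac{z^k}k\Big)=\frac1{1-z}\Big(\frac{1+z}{1-z}\Big)^{u/2}.\qquad\square$$

For complex $u$ near 1, the coefficients of $(1+z)^{u/2}$ are absolutely summable, uniformly in $u$, and their sum is $2^{u/2}$. The $h$-th coefficient of $(1-z)^{-1-u/2}$ is asymptotic to $h^{u/2}/\Gamma(1+u/2)$. Taking the convolution, we get
$$f_h(u)=(1+o(1))\frac{(2h)^{u/2}}{\Gamma(1+u/2)}\qquad(h\to\infty),\tag{7}$$
uniformly for $u$ near 1. Since $f_h(0)=1$, the conditional probability of $Y=0$ in Lemma 12 is
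$$1/f_H(1)\asymp(H+1)^{-1/2}.\tag{8}$$

## 4 Minimum cardinality vertex-stabilizers

**Theorem 1** *Assume (A1) and (A2), and let $\mu=\min\{D/2,(\ln n)/4\}$. Let $\gamma$ be the size of a minimum vertex-stabilizer. Then $(\gamma-\mu)/\sqrt\mu$ converges in distribution to a standard normal variable.*

*Proof* By (2), $m/(\xi^2\mu)\to\infty$. By Lemmas 7 and 9, with probability $1-o(1)$ we have $N_0\le\mu m$ and $X\ge m/(\xi^2\mu)$. We always have $H\le N_0$, and Lemma 11(a) gives $H\ge\alpha X$ with probability $1-o(1)$. So, by (2),
$$\tfrac12\ln H=\mu+O(\ln^2\mu)\qquad\text{with probability }1-o(1).$$

Fix a real $\tau$, and put $u=e^{\mathrm i\tau/\sqrt\mu}$. For such values of $H$, (7) gives
$$\frac{f_H(u)}{f_H(1)}=(1+o(1))\exp\Big(\frac{u-1}2\ln H\Big)=(1+o(1))\exp\Big(\mathrm i\tau\sqrt\mu-\frac{\tau^2}2\Big).$$
By Lemma 12, the characteristic function of $(Y-\mu)/\sqrt\mu$ converges to $e^{-\tau^2/2}$.

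Finally, $Z$ is bounded in probability by Lemma 11(b) and (6). The theorem now follows from (5). □

## 5 Probability of stability

**Theorem 2** *Assume (A1) and (A2), and let $n$ be even. Then*
$$\Pr[G\text{ is stable}]=\exp(-\mu+O(\ln^2\mu)).$$
*If moreover $D\ge2\ln n$, then $\Pr[G\text{ is stable}]=\Theta(n^{-1/4})$.*

Fix a large constant $C_1$. Call a state *good* if it is bounded and has $X\ge1$, $N_0\le C_1m$ and $\Phi\le C_1$. By Lemmas 7 and 9 and by (6), the frame is good with probability at least $0.9$. Call a frame *even* if it has an even number of plain loops. Before proving the theorem, we need to control this parity.

**Lemma 13** *The frame is good and even with probability at least $\exp(-O(\ln^2\mu))$. In the dense case, this probability is at least $\frac12$.*

*Proof* If $nq\le0.1$, the frame has no loop with probability at least $0.9$, and we are done. This covers the dense case.

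Assume now that $nq>0.1$. Then we are in the sparse case, and $qe^D\le\exp(O(\ln^2\mu))$ by Lemma 3(b). By Lemma 9 and Markov's inequality, the following hold together with probability at least $\frac12$: the event $\mathcal T$ occurs, the frame is good, it has at most $10nq$ loops, and $T\ge\alpha m/\xi^2$. If the even frames account for half of this probability, we are done. Otherwise, we apply a switching to the remaining ones.

Among any three consecutive inner stem vertices, one has two positive neighbors: a negative one if there is any, and the middle one otherwise. So there are $\Omega(m/\xi^2)$ such vertices. Remove one from the stem, join its two neighbors, and turn it into a plain loop. The new state is good and even.

By Lemma 6(b) and (3), we have $\beta=O(e^D/n)$. The overwritten label lies in an interval of length $\lambda$. The old graph is determined by a loop and a stem edge, so $b=O(nqm)$. By (4),
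$$m/\xi^2\lesssim\lambda e^Dqm\cdot\Pr[\text{the frame is good and even}].$$
The claim follows from (2). □

*Proof of Theorem 2* The graph is stable if and only if $\gamma=0$.

*Upper bound.* A binomial variable $B$ with parameters $k$ and $\alpha$ satisfies $\mathbb E(B+1)^{-1/2}\le(\alpha(k+1))^{-1/2}$. By (5), (8) and Lemma 11(a),
$$\Pr[\gamma=0]\lesssim\mathbb E(H+1)^{-1/2}\lesssim n^{-10}+\mathbb E(X+1)^{-1/2}.$$
Summing over dyadic ranges of $X$, Lemma 9 gives
$$\mathbb E(X+1)^{-1/2}\lesssim m^{-1/2}+\sum_{j\ge0:\ 2^j\le m}2^{-j/2}\,\xi\,(2^j/m)^{3/4}\lesssim\xi m^{-1/2}.$$

*Lower bound.* Let $\mathcal E$ be the event that the frame is even, the stem has a cut edge, $Z=0$ and $H\le C_1m$. By Lemma 11(b),
$$\Pr[\mathcal E]\ge\alpha\Pr[\text{the frame is good and even}].$$
The event $\mathcal E$ is determined by the data on which Lemma 12 conditions. So (8) gives $\Pr[Y=0\mid\mathcal E]\ge\alpha m^{-1/2}$.

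If $\mathcal E$ holds and $Y=0$, then $S$ consists of an even number of plain loops, the odd head, and $T$ further stem vertices. Since $n$ is even and $V\setminus S$ has a perfect matching, $|S|$ is even. Hence $T$ is odd, and $\gamma=0$ by Lemma 4(a).

We have shown that
$$m^{-1/2}\Pr[\text{the frame is good and even}]\lesssim\Pr[\gamma=0]\lesssim\xi m^{-1/2}.$$
The first claim follows from (2) and Lemma 13. In the dense case $m=\sqrt n$ and $\xi\le2$, so Lemma 13 gives the second. □

Finally, we return to the unit values of [1]. For even $n$ and $np\ge5\ln n$, the graph $G(n,p)$ has a perfect matching with high probability, and with unit values it is then stable. Arbitrarily small noise changes this.

**Corollary 1** *Let $np\ge5\ln n$ and $\delta=\delta(n)\in(0,1]$. Give the edges of $G(n,p)$ independent values uniform in $[1-\delta,1]$. Then $(\gamma-\frac14\ln n)/\sqrt{\frac14\ln n}$ converges in distribution to a standard normal variable. For even $n$, the graph is stable with probability $\Theta(n^{-1/4})$.*

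*Proof* Write the values as $1-\delta+\delta w_e$, with $w_e$ uniform in $[0,1]$. The instance with values $w$ is in the dense case. Except with probability at most $nq=O(n^{-1/2})$, its optimal fractional matching covers every vertex. This matching then maximizes both $\sum_ex_e$ and $w^Tx$, so it is also the unique optimum for the given values. The claims follow from Proposition 1 and Theorems 1 and 2. □
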